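# A Short Proof of the Integral Farkas Lemma for Equations and Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Louveaux and Weismantel showed that when a system $\{Ax=b,\ Cx\le d\}$ with integral data and $C\ne0$ has no integral solution, linear combinations of its constraints yield an integer infeasible system in at most $\operatorname{rank}(C)$ variables. Their proof uses lattice point free bodies and linear programming duality. We prove the theorem by a short induction that needs only Bézout's identity and elementary linear algebra. The proof also covers $C=0$, where one variable may be needed.

## 1 Introduction

The integral unsolvability of a system of linear equations can always be seen from a single combination of those equations. This fact goes back to Kronecker.

**Theorem 1** (see [9, Corollary 4.1a]) *For $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, there is no $x\in\mathbb Z^n$ with $Ax=b$ if and only if some $y\in\mathbb Q^m$ satisfies $y^TA\in\mathbb Z^n$ and $y^Tb\notin\mathbb Z$.*

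Andersen, Louveaux and Weismantel [1, Theorem 7] found an analogue for systems

$$Ax=b,\qquad Cx\le d, \tag{1}$$

where $A\in\mathbb Z^{m\times n}$, $C\in\mathbb Z^{p\times n}$, $b\in\mathbb Z^m$ and $d\in\mathbb Z^p$. For $C\neq0$, their certificate is an integer infeasible system in at most $\operatorname{rank}(C)$ variables. To construct it, they decompose the polyhedron (1), enclose it in a lattice point free split body, and solve a dual linear program for each facet of that body. The split body comes from an induction whose base case relies on Theorem 1.

We give a proof that uses none of these steps, not even Theorem 1. It rests on one substitution, which moves every integer point to an integer point on a given hyperplane. This substitution multiplies $C$ on the right, so the rank cannot increase. It also amounts to subtracting multiples of an equation from the constraints, so it supplies the multipliers of the certificate.

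The substitution itself is classical. The closest work is the ABS method of Esmaeili, Mahdavi-Amiri and Spedicato [4], which extends a method of Egerváry and solves diophantine equations one at a time by a gcd test and an integral rank-one update. Related projections come from the generalized inverses of Hurt and Waid [6]. Eliminating equations before treating inequalities is standard in decision procedures [5, 8]. What we contribute is the observation that this elementary step proves the theorem of [1], of which we know no proof other than that of its authors.

One could also assemble a proof from the Hermite normal form. One would bring the stacked matrix to echelon form by a unimodular change of variables, solve the triangular equations, substitute, and transform back. Bromberger [2] develops such transformations, including the transfer of multipliers. The argument below needs no normal form and no unimodular matrix, and nothing has to be transformed back.

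Section 2 removes one equation, and Section 3 treats the matrix of the inequalities. Section 4 combines the two and records some consequences.

Throughout, $n\ge1$, the numbers $m$ and $p$ may be zero, and $\mathbb Z^0=\{0\}$. A *combination* of (1) is an inequality

$$y^T\begin{bmatrix}A\\ C\end{bmatrix}x\le y^T\begin{bmatrix}b\\ d\end{bmatrix}\qquad\text{with } y\in\mathbb Q^m\times\mathbb Q^p_+ .$$

## 2 Bézout's identity revisited

By Bézout's identity, every $a\in\mathbb Z^n$ can be written as

$$a=gv,\qquad\text{where } g\in\mathbb Z,\quad v,s\in\mathbb Z^n,\quad v^Ts=1. \tag{2}$$

If $a\ne0$, let $g$ be the gcd of its entries. If $a=0$, let $g=0$ and let $v=s$ be a unit vector.

**Lemma 1** *Suppose that $v^Tx=\gamma$ is one of the equations of (1), and that $s\in\mathbb Z^n$ satisfies $v^Ts=1$. Consider the system*

$$A(I-sv^T)\,x=b-\gamma As,\qquad C(I-sv^T)\,x\le d-\gamma Cs. \tag{3}$$

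*The chosen equation becomes $0=0$ in (3), and every combination of (3) is a combination of (1). If (1) has no integral solution, then neither has (3).*

**Proof:** System (3) arises by subtracting $c^Ts$ times the equation $v^Tx=\gamma$ from each constraint of (1), where $c^T$ is the coefficient row of that constraint. Since $v^Ts=1$, and since multipliers of equations may have either sign, the first two claims follow. If $x\in\mathbb Z^n$ solves (3), then the integer point $(I-sv^T)x+\gamma s$ solves (1). ∎

**Example 1.** The system of [1, Example 2] is

$$x_1+2x_2+3x_3=0,\qquad -3x_1+4x_2\le0,\qquad -x_1-2x_2\le-3,\qquad 2x_1-x_2\le5 .$$

With $v=(1,2,3)^T$ and $s=(1,0,0)^T$, Lemma 1 adds $3$, $1$ and $-2$ times the equation to the three inequalities. This leaves

$$10x_2+9x_3\le0,\qquad 3x_3\le-3,\qquad -5x_2-6x_3\le5. \tag{4}$$

## 3 From the rank to the number of variables

The next lemma is the familiar fact that the lattice $C\mathbb Z^n$ has a basis. We include a proof, by Wedderburn's rank reduction [10], because it uses the same matrix $I-sv^T$.

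**Lemma 2** *Every $C\in\mathbb Z^{p\times n}$ of rank $l$ factors as $C=\Lambda V$, where $V\in\mathbb Z^{l\times n}$ has linearly independent rows and the $l$ columns of $\Lambda$ lie in $C\mathbb Z^n$.*

**Proof:** We use induction on $l$. For $l=0$ take empty matrices. Otherwise write a nonzero row of $C$ as $gv^T$, with $s$ as in (2), and put $C'=C(I-sv^T)$. The kernel of $C'$ contains $\ker(C)$, and it also contains $s\notin\ker(C)$. As $C-C'$ has rank one, $C'$ has rank $l-1$. The induction hypothesis gives $C'=\Lambda'V'$, and hence

$$C=(Cs)\,v^T+C'=\begin{bmatrix}Cs&\Lambda'\end{bmatrix}\begin{bmatrix}v^T\\ V'\end{bmatrix}.$$

The columns of the left factor lie in $C\mathbb Z^n$, because $C'\mathbb Z^n\subseteq C\mathbb Z^n$. The $l$ rows of the right factor are independent, because the product has rank $l$. ∎

## 4 The certificate

We can now prove the theorem of [1].

**Theorem 2** *Let $A,C,b,d$ be integral and let $l=\operatorname{rank}(C)$. System (1) has no integral solution if and only if there exist linearly independent vectors $v^1,\dots,v^r\in\mathbb Z^n$ with $r\le\max\{1,l\}$, vectors $y^1,\dots,y^t\in\mathbb Q^m\times\mathbb Q^p_+$ and integers $\lambda_i^k$ such that*

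$$(y^k)^T\begin{bmatrix}A\\ C\end{bmatrix}=\sum_{i=1}^r\lambda^k_i\,(v^i)^T\qquad(k=1,\dots,t)$$

*and no $z\in\mathbb Z^r$ satisfies*

$$\sum_{i=1}^r\lambda_i^kz_i\le (y^k)^T\begin{bmatrix}b\\ d\end{bmatrix}\qquad(k=1,\dots,t).$$

In matrix terms, such a *certificate* consists of an integer infeasible system $\Lambda z\le h$ and a matrix $V$ with independent rows $(v^i)^T$. Both $\Lambda$ and $V$ are integral, and every row of $\Lambda Vx\le h$ is a combination of (1).

**Proof:** If a certificate exists, then (1) has no integral solution $x$, since $z=Vx$ would solve $\Lambda z\le h$. For the converse, assume that (1) has no integral solution. We use induction on the number $m$ of equations.

If $m=0$, write $C=\Lambda V$ as in Lemma 2. Since $\Lambda\mathbb Z^l\subseteq C\mathbb Z^n$, the system $\Lambda z\le d$ has no integral solution. It is therefore a certificate with $l$ variables.

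If $m>0$, use (2) to write the first equation as $g\,v^Tx=\beta$. If it reads $0=0$, delete it and apply the induction hypothesis. Otherwise there are two cases.

*Case 1: $\beta\notin g\mathbb Z$.* The inequalities $gz\le\beta$ and $-gz\le-\beta$, with $V=v^T$, form a certificate with one variable.

*Case 2: $\beta\in g\mathbb Z$.* Then $g\neq0$. Divide the equation by $g$ and apply Lemma 1 with $\gamma=\beta/g$. After deleting $0=0$, system (3) has integral data, $m-1$ equations and no integral solution. Its inequality matrix $C(I-sv^T)$ has rank at most $l$. By induction, (3) has a certificate with at most $\max\{1,l\}$ variables. Combinations of (3) are combinations of (1), so this is also a certificate for (1). ∎

For $l\ge1$, Theorem 2 is Theorem 7 of [1]. If exactly $l$ variables are wanted, one can add independent unit vectors $v^i$ with zero coefficients. For $l=0$, the bound $r\le l$ stated in [1] must be replaced by $r\le1$. Indeed, the only combination of $2x=1$ that involves no variable is $0\le0$.

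**Example 1 revisited.** System (4) is already a certificate, with $z=(x_2,x_3)$. To check it, add twice the third inequality to the first, which gives $-3x_3\le10$. Together with the second inequality, this forces $x_3\in\{-1,-2,-3\}$. Then $x_2$ lies in $[\frac15,\frac9{10}]$, $[\frac75,\frac95]$ or $[\frac{13}5,\frac{27}{10}]$, respectively. None of these intervals contains an integer.

The proof also shows that it is never necessary to combine two inequalities with each other.

**Corollary 3** *If (1) has integral data and no integral solution, then at least one of the following holds.*

*(a) Some $y\in\mathbb Q^m$ satisfies $y^TA\in\mathbb Z^n$ and $y^Tb\notin\mathbb Z$.*

*(b) For some $Y\in\mathbb Q^{p\times m}$ there is a certificate $\Lambda z\le d+Yb$ with $\Lambda V=C+YA$ and with at most $\operatorname{rank}\begin{bmatrix}A\\ C\end{bmatrix}-\operatorname{rank}(A)$ variables.*

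**Proof:** At every stage of the induction, the equations are rational combinations of the original equations, and the inequalities have the form $(C+YA)x\le d+Yb$.

If Case 1 is reached, divide the equation $g\,v^Tx=\beta$ by $g$, or by $2\beta$ when $g=0$. This gives (a).

Otherwise all equations are eliminated. The product $P$ of the successive matrices $I-sv^T$ then satisfies $AP=0$, and the final inequality matrix is $C+YA=CP$. Its rank is at most the dimension of $C(\ker A)$, which is the number in (b). The case $m=0$ of the proof now gives (b). ∎

For $p=0$, alternative (b) is impossible, so we recover the nontrivial direction of Theorem 1. In general, $t\le\max\{2,p\}$ inequalities suffice.

As in [1], one may also bound $t$ by Doignon's theorem [3]: an integer infeasible finite system of linear inequalities in $r$ variables has an integer infeasible subsystem of at most $2^r$ inequalities. For $1\le l\le2$ this leaves at most four inequalities. We thus obtain Theorem 8 of [1] without classifying planar split bodies.
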